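# A SHORT PROOF OF SYMMETRIC DUALITY IN LEXICOGRAPHIC LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Eremin's symmetric duality theorem is proved using only the duality theorem of linear programming and the pigeonhole principle. Under his two cone conditions (with a misprinted sign corrected), a symmetric pair of lexicographic problems has, for suitable positive parameters, the same nonempty optimal sets as a dual pair of linear programs. His third hypothesis is not needed, and the powers of any sufficiently large number serve as parameters. An application is given to improper linear programs with consistent directive constraints and monotone polyhedral norms.

**Keywords:** Lexicographic linear programming, Symmetric duality, Complementary slackness.

## 1. INTRODUCTION

A short proof is presented of Theorem 1 of Eremin [1], which replaces a symmetric pair of linear lexicographic problems by a dual pair of ordinary linear programming (LP) problems. The difficulty is that the weights which scalarize either problem enter the constraints of the other.

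The proof in [1] first establishes a solvability criterion, one objective at a time. It then takes from [2] a scalarization lemma whose weights do not depend on the right-hand side, applies it to both problems, and reconciles the parameters with the help of a positivity assumption. Two other ways to such a lemma are known:

- Sugishita and Carvalho [3, Lemmas 6–9] obtain explicit weights for integer data. They use generators of the cones of feasible directions, a universal test set and a sign estimate.
- One can work with lexicographically optimal bases and their tableaux; see Isermann [4] and Lee [5, Lemma 3.2 and Example 3.7(c)].

The proof below needs no such lemma, no solvability criterion for lexicographic problems, and no bases or test sets. It solves the scalar pair for all large values of one parameter and groups these values by the positions of the zeros in the solutions and slacks. Any unbounded group then solves both lexicographic problems at once. The only result quoted is the classical one, which is itself the single-objective case of Theorem 1 below.

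**LP duality theorem** [6, Section 7.4]. *If the systems $Ax\le b,\ x\ge0$ and $A^Tu\ge c,\ u\ge0$ are both consistent, then they have solutions with $(c,x)=(b,u)$.*

For the ordering $p=(k,\dots,0)$, the notation
$$\max{}_p\{[f_k(x),\dots,f_0(x)]\mid x\in M\}$$
means that $f_k$ is maximized over $M$, then $f_{k-1}$ over the resulting optimal set, and so on down to $f_0$. Equivalently, $x\in M$ is optimal if for every $y\in M$ the first nonzero number among $f_k(x)-f_k(y),\dots,f_0(x)-f_0(y)$, when there is one, is positive. Minimization and other orderings are treated likewise. The optimal set of a problem is denoted by Arg and its optimal value by opt.

## 2. CONDITIONS AND PROOF OF SYMMETRIC DUALITY

Let $A$ be a real $m\times n$ matrix, $c_0,\dots,c_k\in\mathbb R^n$ and $b_0,\dots,b_l\in\mathbb R^m$. Put $C=[c_1,\dots,c_k]$ and $B=[b_1,\dots,b_l]$. For parameters $R\in\mathbb R^k$ and $r\in\mathbb R^l$, the symmetric pair of [1] is
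$$L_{lex}:\quad \max{}_p\{[(c_k,x),\dots,(c_0,x)]\mid Ax\le b_0+Br,\ x\ge0\},\tag{1}$$
$$L_{lex}^{\otimes}:\quad \min{}_q\{[(b_l,u),\dots,(b_0,u)]\mid A^Tu\ge c_0+CR,\ u\ge0\}.\tag{2}$$
It is compared with the dual pair of LP problems
$$L_{scal}:\quad \max\{(c_0+CR,x)\mid Ax\le b_0+Br,\ x\ge0\},\tag{3}$$
$$L_{scal}^{*}:\quad \min\{(b_0+Br,u)\mid A^Tu\ge c_0+CR,\ u\ge0\}.\tag{4}$$

**Scheme 1**
$$\begin{array}{ccc}L_{lex}&\longrightarrow&L_{scal}\\ \otimes\updownarrow\ &&\ \updownarrow *\\ L_{lex}^{\otimes}&\longrightarrow&L_{scal}^{*}\end{array}$$

The scheme is *realized* if
$$\operatorname{Arg}L_{lex}=\operatorname{Arg}L_{scal}\ne\emptyset,\qquad \operatorname{Arg}L_{lex}^{\otimes}=\operatorname{Arg}L_{scal}^{*}\ne\emptyset,\qquad \operatorname{opt}L_{scal}=\operatorname{opt}L_{scal}^{*}.$$

The hypotheses involve the convex cones
$$K_c=\{c\mid A^Tu\ge c\text{ for some }u\ge0\},\qquad K_b=\{b\mid Ax\le b\text{ for some }x\ge0\}.$$
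The first is generated by the rows of $A$ and the negatives of the unit vectors, the second by the columns of $A$ and the unit vectors. We assume that, after a suitable renumbering of $c_1,\dots,c_k$ and of $b_1,\dots,b_l$,
$$c_i\in K_c+\operatorname{cone}\{-c_{i+1},\dots,-c_k\},\qquad i=0,\dots,k,\tag{5}$$
$$b_j\in K_b+\operatorname{cone}\{-b_{j+1},\dots,-b_l\},\qquad j=0,\dots,l,\tag{6}$$
where $\operatorname{cone}\emptyset=\{0\}$. The renumbering only permutes the coordinates of $R$ and $r$.

These are conditions (6) and (8) of [1]; a sign in the latter is discussed in Remark 2. Eremin's theorem assumes in addition that $Br_0>0$ for some $r_0>0$. It asserts that Scheme 1 is realized for some orderings $p,q$ and some $R>0$, $r>0$.

For $t>0$ put
$$c(t)=\sum_{i=0}^k t^ic_i,\qquad b(t)=\sum_{j=0}^l t^jb_j,$$
$$X(t)=\{x\ge0\mid Ax\le b(t)\},\qquad U(t)=\{u\ge0\mid A^Tu\ge c(t)\}.$$

**Lemma 1.** *Under conditions (5) and (6), the sets $X(t)$ and $U(t)$ are nonempty for all sufficiently large $t$.*

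P r o o f. By (5), the cone $K_c$ contains vectors $v_i=c_i+\sum_{j>i}\lambda_{ij}c_j$, $i=0,\dots,k$. Back substitution gives $c_i=v_i+\sum_{j>i}\mu_{ij}v_j$ with real $\mu_{ij}$, so that
$$c(t)=\sum_{j=0}^k\Big(t^j+\sum_{i<j}\mu_{ij}t^i\Big)v_j .$$
For large $t$ all these coefficients are positive. Hence $c(t)\in K_c$, that is, $U(t)\ne\emptyset$. In the same way (6) gives $b(t)\in K_b$, that is, $X(t)\neq\emptyset$. ∎

**Theorem 1.** *Under conditions (5) and (6), Scheme 1 is realized for every sufficiently large $s>0$ with*
$$p=(k,\dots,0),\quad q=(l,\dots,0),\quad R=(s,s^2,\dots,s^k),\quad r=(s,s^2,\dots,s^l).\tag{7}$$

P r o o f. By Lemma 1 and the LP duality theorem, for each large $t$ we can choose $x_t\in X(t)$ and $u_t\in U(t)$ with $(c(t),x_t)=(b(t),u_t)$. Divide these values of $t$ into classes according to the positions of the zeros in the nonnegative vector
$$[\,x_t,\ \ b(t)-Ax_t,\ \ u_t,\ \ A^Tu_t-c(t)\,].$$
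There are finitely many classes, so every sufficiently large $s$ lies in an unbounded class $T$. Fix such an $s$. The choice (7) gives $b_0+Br=b(s)$ and $c_0+CR=c(s)$.

For $x\in X(s)$ and $t\in T$ we have
$$(b(s),u_t)-(c(t),x)=(b(s)-Ax,\ u_t)+(A^Tu_t-c(t),\ x)\ \ge\ 0.\tag{8}$$
The middle expression is a sum of products of nonnegative numbers, so whether it vanishes depends only on which factors are zero. Hence the set $S$ of points $x\in X(s)$ at which it vanishes is the same for all $t\in T$. Taking $t=s$ shows that $x_s\in S$. The upper bound for $(c(t),x)$ in (8) is therefore attained, and
$$S=\operatorname{Arg}\max\{(c(t),x)\mid x\in X(s)\}\quad\text{for every }t\in T.\tag{9}$$
In particular, $S=\operatorname{Arg}L_{scal}\neq\emptyset$.

Let $x\in S$ and $y\in X(s)$. By (9), the polynomial
$$(c(t),x-y)=\sum_{i=0}^k t^i\,(c_i,x-y)$$
is zero on $T$ if $y\in S$, and positive on $T$ if $y\notin S$. Since $T$ is unbounded, all its coefficients vanish in the first case, and its leading coefficient is positive in the second. Thus the points of $S$ tie in every objective and are lexicographically better than all other feasible points. This means that $S=\operatorname{Arg}L_{lex}$.

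For $u\in U(s)$ and $t$ in the same class $T$, the counterpart of (8) is
$$(b(t),u)-(c(s),x_t)=(b(t)-Ax_t,\ u)+(A^Tu-c(s),\ x_t)\ \ge\ 0 .$$
As before, the set where equality holds is independent of $t\in T$ and contains $u_s$. It is therefore the set of minimizers of $(b(t),u)$ on $U(s)$ for every $t\in T$, and the same comparison of coefficients gives $\operatorname{Arg}L_{lex}^{\otimes}=\operatorname{Arg}L_{scal}^{*}\ne\emptyset$. Finally, $\operatorname{opt}L_{scal}=(c(s),x_s)=(b(s),u_s)=\operatorname{opt}L_{scal}^{*}$. ∎

R e m a r k 1. The assumption $Br_0>0$ has not been used. Moreover, (5) and (6) entered only through Lemma 1. The conclusion of Theorem 1 therefore holds whenever $X(t)$ and $U(t)$ are nonempty for all large $t$.

R e m a r k 2. In [1] the second cone condition is derived by rewriting (2) in the form (1), that is, by replacing $A,c_i,b_j$ with $-A^T,-b_j,-c_i$. This gives exactly (6). The printed text, however, lists the negatives of the unit vectors among the generators of $K_b$.

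This must be a misprint, because the theorem fails with that sign. Let $A$ be the $2\times2$ identity matrix, so that both printed cones are the whole plane, and take
$$b_0=(-1,-1)^T,\qquad b_1=(2,-1)^T,\qquad b_2=(-1,2)^T.$$
Then $b_1+b_2>0$, so all the printed hypotheses hold. Yet every $(b_j,u)$ is unbounded below on the feasible set of (2), whatever $R$ is, and no ordering makes (2) solvable.

R e m a r k 3. The devices used above have a long history.

- Encoding a lexicographic order by powers of one parameter goes back to Charnes [7] and to Dantzig, Orden and Wolfe [8]. For equivalent weights in a single lexicographic problem see Sherali and Soyster [9].
- Unit triangular matrices, implicit in Lemma 1, were used to describe lexicographic optima by Martínez-Legaz [10].
- Selecting one of finitely many structures that recurs as a parameter tends to its limit is familiar from Blackwell [11]. For the eventual stability of parametric LP problems see Jeroslow [12] and, for optimal partitions, Hasfura-Buenaga, Holder and Stuart [13].

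What is offered here is the way these are combined in (8). Pairing the constraints at $s$ with a dual solution at another point $t$ of the same class removes the circular dependence between $r$ and $R$.

## 3. AN APPLICATION TO IMPROPER LINEAR PROGRAMMING PROBLEMS

Remark 1 also yields the existence assertion of Theorem 2 of [1], which is stated there without proof. Section 2 does not depend on what follows.

Take a dual pair of LP problems with data $A,b,c$, not necessarily solvable. Split $A$ into row blocks $A_0,\dots,A_k$ and into column blocks $H_0,\dots,H_l$. Let $b^j,u^j$ and $c^i,x^i$ be the corresponding parts of $b,u$ and $c,x$. The space of each block with a positive index carries its own norm. All these norms are written $\|\cdot\|$, and their duals $\|\cdot\|^*$. With $\xi^+$ denoting the positive part of a vector $\xi$, put
$$f_j(x)=\|(A_jx-b^j)^+\|,\qquad g_i(u)=\|(c^i-H_i^Tu)^+\|^*,$$
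$$M(r)=\{x\ge0\mid A_0x\le b^0,\ \|x^i\|\le r_i,\ i=1,\dots,l\},$$
$$M^{\#}(R)=\{u\ge0\mid H_0^Tu\ge c^0,\ \|u^j\|^*\le R_j,\ j=1,\dots,k\}.$$
The problems considered in [1] are
$$P:\quad\max\Big\{(c,x)-\sum_{j=1}^kR_jf_j(x)\ \Big|\ x\in M(r)\Big\},$$
$$P^{\#}:\quad\min\Big\{(b,u)+\sum_{i=1}^l r_ig_i(u)\ \Big|\ u\in M^{\#}(R)\Big\},$$
$$P_{lex}:\quad\max{}_p\{[-f_k(x),\dots,-f_1(x),(c,x)]\mid x\in M(r)\},$$
$$P^{\#}_{lex}:\quad\min{}_q\{[g_l(u),\dots,g_1(u),(b,u)]\mid u\in M^{\#}(R)\}.$$

A norm is called *monotone* if $0\le\xi\le\eta$ implies $\|\xi\|\le\|\eta\|$. Below, $e$ is a vector of ones.

**Lemma 2.** *Let a polyhedral norm and its dual be monotone. Let the rows of $V$ be the vertices of the polytope $Q=\{v\ge0\mid\|v\|^*\le1\}$. Then for every $\xi$*
$$\|\xi^+\|=\max\{(v,\xi)\mid v\in Q\},\qquad \|\xi^+\|^*=\min\{(e,w)\mid V^Tw\ge\xi,\ w\ge0\}.$$

P r o o f. For $v\in Q$ we have $(v,\xi)\le(v,\xi^+)\le\|\xi^+\|$. To attain equality, put $\eta=\xi^++\varepsilon e$ with $\varepsilon>0$, and choose $v$ with $\|v\|^*=1$ and $(v,\eta)=\|\eta\|$. Lowering one coordinate of $\eta$ by $\varepsilon$ cannot increase its norm, so $v\ge0$. Letting $\varepsilon\to0$, we obtain by compactness a point $v\in Q$ with $(v,\xi^+)=\|\xi^+\|$. Replace by zeros its coordinates at which $\xi$ is negative. The new point lies in $Q$, since the dual norm is monotone, and it gives equality.

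If $w\ge0$ and $V^Tw\ge\xi$, then $V^Tw\ge\xi^+$, whence $\|\xi^+\|^*\le\|V^Tw\|^*\le(e,w)$. Equality is attained because $\xi^+$ is $\|\xi^+\|^*$ times a convex combination of the vertices of $Q$. ∎

**Theorem 2.** *Suppose that the norms are polyhedral, that they and their duals are monotone, and that the directive systems $A_0x\le b^0,\ x\ge0$ and $H_0^Tu\ge c^0,\ u\ge0$ are consistent. Then for every sufficiently large $s$ the choice (7) gives*
$$\operatorname{Arg}P=\operatorname{Arg}P_{lex}\ne\emptyset,\qquad\operatorname{Arg}P^{\#}=\operatorname{Arg}P^{\#}_{lex}\ne\emptyset,\qquad\operatorname{opt}P=\operatorname{opt}P^{\#}.$$

P r o o f. Let $j$ run over $1,\dots,k$ and $i$ over $1,\dots,l$. Denote by $V_j$ and $W_i$ the matrices of Lemma 2 for the norms of the blocks $b^j$ and $x^i$. The LP problem in nonnegative variables $x,y$
$$\max\Big\{(c,x)-\sum_jR_jy_j\ \Big|\ A_0x\le b^0,\ \ V_jA_jx-y_je\le V_jb^j,\ \ W_ix^i\le r_ie\Big\}\tag{10}$$
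has the form (3). Its dual has nonnegative variables $u^0,w^j,z^i$ and, with the abbreviation $u^j=V_j^Tw^j$, reads
$$\min\Big\{(b,u)+\sum_ir_i(e,z^i)\ \Big|\ H_0^Tu\ge c^0,\ \ H_i^Tu+W_i^Tz^i\ge c^i,\ \ (e,w^j)\le R_j\Big\}.\tag{11}$$
The associated problems (1) and (2) have the objectives $[-y_k,\dots,-y_1,(c,x)]$ and $[(e,z^l),\dots,(e,z^1),(b,u)]$.

By Lemma 2, a pair $(x,y)$ is feasible in (10) exactly when $x\in M(r)$ and $y_j\ge f_j(x)$ for all $j$. In (11), the vectors $V_j^Tw^j$ with $w^j\ge0$ and $(e,w^j)\le R_j$ fill the set $\{u^j\ge0\mid\|u^j\|^*\le R_j\}$. Thus $u$ ranges over $M^{\#}(R)$. For given $u$ the blocks $z^i$ are chosen independently, and by Lemma 2 the least value of $(e,z^i)$ is $g_i(u)$.

Since $R>0$ and $r>0$, lowering $y_j$ or $(e,z^i)$ improves both the scalar and the lexicographic objective. Consequently, passing to $x$ and $u$ maps the optimal sets of (10), (11) and their lexicographic versions onto those of $P$, $P^{\#}$, $P_{lex}$, $P^{\#}_{lex}$, and preserves the optimal values.

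For large $s$, any fixed solutions of the directive systems lie in $M(r)$ and $M^{\#}(R)$, so (10) and (11) are feasible. By Remark 1 they realize Scheme 1 for all sufficiently large $s$, and the assertion follows. ∎

## 4. CONCLUSIONS

Under the two cone conditions, symmetric lexicographic duality follows from classical duality and the finiteness of the set of zero patterns. This proves Theorem 1 of [1] in full, for arbitrary real data and without its positivity assumption.

The argument does not say how large $s$ must be. It therefore does not replace the explicit bound of [3] for integer data, and it does not address the additional claim in Theorem 2 of [1] that the parameters can be found constructively.

## REFERENCES

[1] Eremin I.I., "Symmetric duality in lexicographic problems of linear optimization", Institute of Mathematics and Mechanics, Ural Branch of the Russian Academy of Sciences, Ekaterinburg.

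[2] Eremin I.I., "Symmetric duality in lexicographic linear programming problems" (in Russian), *Ukrain. Math. Journ.*, 44, 766–773 (cited after [1]).

[3] Sugishita N. and Carvalho M., "Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable", arXiv:2510.21126.

[4] Isermann H., "Linear lexicographic optimization", *OR Spektrum*, 4(1982) 223–228.

[5] Lee J., "Pivot-rule-agnostic finite Gomory methods for pure- and mixed-integer linear optimization", arXiv:2612.37582.

[6] Schrijver A., *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[7] Charnes A., "Optimality and degeneracy in linear programming", *Econometrica*, 20(1952) 160–170.

[8] Dantzig G.B., Orden A. and Wolfe P., "The generalized simplex method for minimizing a linear form under linear inequality restraints", *Pacific J. Math.*, 5(1955) 183–195.

[9] Sherali H.D. and Soyster A.L., "Preemptive and nonpreemptive multi-objective programming: relationships and counterexamples", *J. Optim. Theory Appl.*, 39(1983) 173–186.

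[10] Martínez-Legaz J.E., "Characterizations of efficient solutions under polyhedrality assumptions", *Zeitschrift für Operations Research*, 35(1991) 221–230.

[11] Blackwell D., "Discrete dynamic programming", *Ann. Math. Statist.*, 33(1962) 719–726.

[12] Jeroslow R.G., "Asymptotic linear programming", *Operations Research*, 21(1973) 1128–1141.

[13] Hasfura-Buenaga J.-R., Holder A. and Stuart J., "The asymptotic optimal partition and extensions of the nonsubstitution theorem", *Linear Algebra Appl.*, 394(2005) 145–167.
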